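# A SHORT PROOF OF TRUTHFULNESS AND SUBLINEAR REGRET FOR MULTI-TIER PROCUREMENT UNDER BUDGET CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The mechanism TRIP-MC of Anonymous (2027) buys service tiers from providers with private cost vectors while learning their qualities. Its main guarantee combines stage-wise truthfulness and a hard payment budget with sublinear γ-regret. We give a shorter, self-contained proof for the same mechanism, with the same constants. Truthfulness, individual rationality, and budget feasibility follow, without case analysis, from one fact: a subset of an affordable set of providers is affordable. The regret bound needs no time-uniform concentration theorem and no monotone confidence polytope. We also remove the winner-rate hypothesis from the approximation certificate, and we show that a bound used implicitly in the original proof cannot be dropped when requests adapt to past rewards.

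## 1 INTRODUCTION

A platform that buys language-model services must decide which providers to use and at which tier. Costs are private, qualities are unknown, and payments must fit a budget in every round. Anonymous (2027), henceforth *the source paper*, addresses this problem with an offline mechanism, TRIP, and an online extension, TRIP-MC. We take its main theorem to be Theorem 4, the online guarantee, together with Theorem 1, which supplies the incentive and budget claims. Both are proved here from the definitions.

The original argument is long in three places. For the mechanism, it separates providers inside and outside a candidate pool, computes the leave-one-out cutoff of an outsider, and bounds the payment caps in three cases. For optimism, it analyzes a polytope of monotone quality vectors by two backward inductions. For concentration, it invokes a time-uniform self-normalized inequality without proof. Each of these can be avoided. This paper contributes the following:

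(1) We describe the candidate pool by a property that passes to subsets. One set inclusion then gives truthfulness and individual rationality, and a second gives budget feasibility. Ties and extreme cutoffs need no separate treatment.

(2) We prove the regret bound in three short steps, including the concentration step that the source paper cites. The only tail bound is Markov's inequality at a fixed round. One chain of inequalities replaces the structured-optimism lemma.

(3) We show that the winner-rate condition in the source's Theorem 2 always holds for the menus that theorem covers.

**Related Work** *Budget feasibility.* The prefix rule and threshold formula in TRIP come from Singer (2010). Deriving truthfulness from a bid-independent menu is the taxation principle (Hammond, 1979), which the source paper also uses. Our contribution is the reduction of the remaining work to two inclusions.

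*Contextual semi-bandits.* The optimism argument follows Abbasi-Yadkori et al. (2011) and Qin et al. (2014). The batched determinant inequality is that of Oetomo et al. (2019).

*Confidence bounds.* We use the prior–posterior ratio of Waudby-Smith & Ramdas (2020), in the Gaussian form given by Kirschner et al. (2025). The suffix-minimum description of a monotone upper confidence band appears in Dümbgen (2003). We claim none of these tools as new, and we reprove what we use. Appendix A compares the proofs.

## 2 PROBLEM FORMULATION

**Private costs and bids.** Provider $i\in[n]$ has finitely many ordered tiers. It has a private cost $c_i(\theta)\ge0$ and reports a bid $b_i(\theta)\ge0$ for each tier $\theta$. An *arm* is a pair $a=(i,\theta)$.

**Contextual and unknown quality.** The request in round $t\le T$ consists of a context and a budget $B_t>0$. The context determines mean rewards $\mu_{t,a}\in[0,1]$, which are nondecreasing along each provider's tiers. Requests are *exogenous* if their whole sequence may be treated as drawn before round 1. Otherwise they are *adaptive*.

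**Allocation, payments, and budget.** The mechanism buys a set $S_t$ containing at most one arm per provider, and observes the rewards $r_{t,a}$ for $a\in S_t$. A selected provider's utility is its payment minus its cost. Other providers get zero.

**Objective.** For a quality vector $q$, put $v(S;q)=\sum_{a\in S}q_a$. Let $\mathrm{OPT}_t(q)$ be the maximum of $v(S;q)$ over allocations of true cost at most $B_t$. For $\gamma\in(0,1]$, the γ-regret is

$$R_\gamma(T)=\mathbb E\sum_{t=1}^T\big(\gamma\,\mathrm{OPT}_t(\mu_t)-v(S_t;\mu_t)\big).$$

**Design goal.** Fix the history, the request, and the other bids. The mechanism is *truthful* if reporting $c_i$ maximizes provider $i$'s current-round utility, and *individually rational* if that report gives nonnegative utility. It is *budget feasible* if payments total at most $B_t$ for every bid profile.

## 3 OFFLINE BENCHMARK MECHANISM

We recall TRIP for one round with budget $B$ and given qualities $\mu_{i,\theta}$. Tiers of zero quality are removed first, as are providers left with no tier. In this section $n$ counts the remaining providers.

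**Affordable sets.** Let $\rho_i=\min_\theta b_i(\theta)/\mu_{i,\theta}$, and let $w_i$ be the quality of a minimizing tier. Order the providers by nondecreasing $\rho_i$. All ties are broken by fixed public rules. Write $w(X)=\sum_{j\in X}w_j$, and call a set $X$ of providers *affordable* if

$$\rho_j\,w(X)\le B\qquad\text{for all }j\in X.$$

Every subset of an affordable set is affordable. The source's cutoff $k$ is the length of the longest affordable prefix $K$, and its candidate pool $C$ consists of the first $\min\{k+1,n\}$ providers. Equivalently,

$$i\in C\iff\text{the providers preceding } i\text{ form an affordable set.}\tag{1}$$

**Sub-mechanism T-BF.** Fix $i$, and list the other providers in order as $\pi(1),\dots,\pi(n-1)$. Append a dummy $\pi(n)$ of ratio $+\infty$, and put $X_j=\{\pi(1),\dots,\pi(j-1)\}$. Let $k_{-i}$, written $m_{-i}$ in the source, be the length of the longest affordable prefix of the real competitors. The threshold prices and the cap are

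$$p_i(\theta)=\mu_{i,\theta}\max_{1\le j\le k_{-i}+1}\min\Big\{\rho_{\pi(j)},\ \frac{B}{w(X_j)+\mu_{i,\theta}}\Big\},\qquad h_i=\frac{B}{k_{-i}+2}.\tag{2}$$

Every set $X_j$ occurring in (2) is affordable.

**The main mechanism (TRIP).** Put $\lambda_i^0=\min_\theta p_i(\theta)/\mu_{i,\theta}$ and $M_i=\max_\theta\mu_{i,\theta}$. The posted price $\widehat p_i(\theta)$ has three variants:

$$\text{A: }\ \mu_{i,\theta}\min\{\lambda_i^0,h_i/M_i\},\qquad \text{B: }\ \min\{p_i(\theta),h_i\},\qquad \text{C: }\ \min\{\lambda_i^0\mu_{i,\theta},h_i\}.$$

For each $i\in C$, TRIP finds a tier maximizing $\widehat p_i(\theta)-b_i(\theta)$. It buys that tier at its posted price if the maximum is nonnegative. In all three variants,

$$\widehat p_i\text{ does not depend on }b_i,\qquad\text{and}\qquad 0\le\widehat p_i(\theta)\le\min\{p_i(\theta),h_i\}.\tag{3}$$

### 3.1 THEORETICAL ANALYSIS

The first result is the source's Theorem 1. All proofs are in Appendix B.

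**Theorem 1.** *With any menus satisfying (3), and in particular with variants A, B, and C, the deterministic mechanism* TRIP *is truthful, individually rational, and budget feasible.*

The second result is the source's Theorem 2 without its assumption on winner payment rates. The main theorem does not depend on it, but it gives a way to check that theorem's oracle hypothesis.

**Theorem 2.** *Use variant A or C with truthful bids, and suppose $k\ge1$. Let $P$ be the total payment, $\mathrm{ALG}$ the value bought, and $\alpha=\mu_{\min}/\mu_{\max}$ the ratio of the smallest to the largest positive quality. Then*

$$\mathrm{ALG}\ge\frac PB\,w(K),\qquad \mathrm{OPT}\le\Big(1+\frac2\alpha\Big)w(K).$$

*Hence $P\ge(1-\eta)B$ alone implies $\mathrm{ALG}\ge\frac{1-\eta}{1+2/\alpha}\,\mathrm{OPT}$, for any $\eta\in(0,1)$.*

## 4 ONLINE LEARNING MECHANISM

### 4.1 TRIP-MC MECHANISM

**Contextual linear model.** Each arm has an observed, bid-independent feature $z_{t,a}\in\mathbb R^d$ with $\|z_{t,a}\|_2\le L$, where $L>0$. Its mean is $\mu_{t,a}=\langle\vartheta^\star,z_{t,a}\rangle$, where $\|\vartheta^\star\|_2\le S$.

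Let $\mathcal F_t$ contain everything determined before the allocation in round $t$. For exogenous requests, this includes the request sequence. The noise $\varepsilon_{t,a}=r_{t,a}-\mu_{t,a}$ satisfies

$$\mathbb E\Big[\exp\sum_{a\in S_t}\big(u_a\varepsilon_{t,a}-\tfrac12\sigma^2u_a^2\big)\ \Big|\ \mathcal F_t,S_t\Big]\le1\tag{4}$$

for all real coefficients $u_a$ determined by $(\mathcal F_t,S_t)$. This joint condition is the weaker of the source's two noise assumptions. It holds for conditionally independent σ-sub-Gaussian coordinates.

**LinUCB statistics and confidence bounds.** Fix $\lambda>0$ and $\delta\in(0,1]$, and write $\|x\|_V^2=x^\top Vx$. Define

$$V_t=\lambda I+\sum_{s\le t}\sum_{a\in S_s}z_{s,a}z_{s,a}^\top,\qquad \widehat\vartheta_t=V_t^{-1}\sum_{s\le t}\sum_{a\in S_s}r_{s,a}z_{s,a},\qquad D_t=\det(V_t/\lambda),$$

$$\alpha_t=\sigma\sqrt{\log(D_{t-1}/\delta^2)}+\sqrt\lambda\,S,\qquad \beta_{t,a}=\alpha_t\|z_{t,a}\|_{V_{t-1}^{-1}}.$$

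Let $U_{t,a}$ be $\langle\widehat\vartheta_{t-1},z_{t,a}\rangle+\beta_{t,a}$ clipped to $[0,1]$.

**Oracle call and update.** Write $a'\succeq a$ if $a'$ is the same or a higher tier of the same provider. Unrolled, the source's backward sweep is

$$\widetilde q_{t,a}=\min_{a'\succeq a}U_{t,a'}.$$

TRIP-MC passes $\widetilde q_t$, the bids, and $B_t$ to an offline oracle, such as TRIP, and buys the returned set $S_t$. As in the source, the regret analysis assumes truthful reports and

$$\mathbb E[v(S_t;\widetilde q_t)\mid\mathcal F_t]\ge\gamma\,\mathrm{OPT}_t(\widetilde q_t),\qquad |S_t|\le m,\tag{5}$$

where $m$ is a positive integer.

### 4.2 THEORETICAL ANALYSIS

The source's proof charges at most $m$ for a round in which the confidence bounds fail. That step implicitly uses

$$\gamma\,\mathrm{OPT}_t(\mu_t)-\mathbb E[v(S_t;\mu_t)\mid\mathcal F_t]\le m.\tag{6}$$

This is automatic if $m$ bounds the size of every feasible allocation, for instance if $m=n$. For exogenous requests we derive it from (5). If requests are adaptive and $m$ bounds only the sets actually bought, (6) must be read as part of the hypothesis, because the regret bound is otherwise false (Appendix B.4).

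The following is the main theorem, Theorem 4 of the source paper.

**Theorem 3.** *Assume the model above and (5), together with (6) if requests are adaptive. Put*

$$\tau=\frac{mL^2}{\lambda},\quad \kappa=\frac{\tau}{\log(1+\tau)},\quad H=d\log\Big(1+\frac{\tau T}{d}\Big),\quad \bar\alpha_T=\sigma\sqrt{H+2\log(1/\delta)}+\sqrt\lambda\,S.$$

*Then*

$$R_\gamma(T)\le2\bar\alpha_T\sqrt{\kappa\,mT\,H}+mT\delta.$$

*For $\delta=1/T$ the last term is $m$. With* TRIP *as the oracle, every round is truthful, individually rational, and budget feasible, whether or not (5) and (6) hold.*

Here $\kappa$ and $\bar\alpha_T$ are exactly the source's $\kappa_{m,L,\lambda}$ and $\bar\alpha_T$.

## 5 CONCLUSION

The incentive and budget properties of TRIP both come from the fact that affordability passes to subsets. The regret bound for TRIP-MC comes from a density ratio, a suffix minimum, and a determinant–trace inequality. It remains conditional on an approximate oracle, as in the source paper, but certifying that oracle no longer requires a check on winner rates.

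## A RELATED WORK (FULL VERSION)

**Budget feasibility.** The source paper contains the only earlier proof of its theorem that we know. It determines an outsider's leave-one-out cutoff exactly, and estimates the caps separately for $i\le k<n$, for $i=k+1$, and for $k=n$. Our proof of Theorem 1 never computes a cutoff and never refers to $k$. The rate bound behind Theorem 2 adapts Singer's (2010) observation that, for additive values, thresholds do not exceed proportional shares.

**Contextual semi-bandits.** Qin et al. (2014), as corrected by Oetomo et al. (2019), analyze optimistic semi-bandits with an approximation oracle. Takemura et al. (2021) improve the dependence on $m$ through a finer argument. These papers do not treat tier ordering or payments.

**Confidence bounds.** The shortest route to the regret bound that we can assemble from earlier work combines those semi-bandit analyses with the confidence sequences of Flynn et al. (2023) or Kirschner et al. (2025). It shows that a mixture is a supermartingale and applies Ville's maximal inequality. Both steps are unnecessary here, since the term $mT\delta$ pays for each round separately. One expectation at a fixed time suffices, in the manner of de la Peña et al. (2004). The saving over that assembled route is modest. The larger savings are in the parts specific to TRIP-MC, namely the mechanism and the monotone estimates.

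## B PROOFS

### B.1 PROOF OF THEOREM 1

*Proof.* **Truthfulness and individual rationality.** Suppose $\widehat p_i(\theta)>b_i(\theta)$ for some $\theta$. By (2) and (3), $\rho_{\pi(j)}>\rho_i$ for some $j\le k_{-i}+1$. The predecessors of $i$ therefore lie in the affordable set $X_j$, so $i\in C$ by (1).

Thus the pool excludes no provider with positive reported surplus, and a truthful provider receives utility

$$\max\Big\{0,\ \max_\theta\big(\widehat p_i(\theta)-c_i(\theta)\big)\Big\}\ge0.$$

Any other report yields either nothing or an entry of the same menu, so it cannot do better.

**Budget feasibility.** Fix $i\in C$. Remove from $C$ its last member and $i$, which may coincide. What remains is a prefix of the order without $i$. It is affordable by (1), since it consists of predecessors of that last member. Hence $k_{-i}\ge|C|-2$, and each member of $C$ is paid at most $h_i\le B/|C|$. □

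### B.2 PROOF OF THEOREM 2

*Proof.* Evaluate (2) at the tier of quality $w_i$. If $\pi(j)\in K$, the first entry of the minimum is at most $B/w(K)$. Otherwise $K\subseteq X_j\cup\{i\}$, and the second entry is at most $B/w(K)$. So $\lambda_i^0\le B/w(K)$ for every $i$. Variants A and C pay at most $\lambda_i^0$ per unit of quality, which gives $P\le B\cdot\mathrm{ALG}/w(K)$.

We bound OPT as the source does. If a provider $i$ lies outside $K$, the prefix of length $k+1$ is not affordable, so $\rho_i>B/(w(K)+\mu_{\max})$. A budget of $B$ therefore buys value at most $w(K)+\mu_{\max}$ outside $K$. The providers in $K$ contribute at most $k\mu_{\max}$. Finally, $\mu_{\max}\le k\mu_{\max}\le w(K)/\alpha$. □

### B.3 PROOF OF THEOREM 3

*Proof.* The vector $\widetilde q_t$ does not depend on the current bids, so Theorem 1 gives the incentive and budget claims in each round. It remains to bound the regret.

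**Step 1: confidence at a fixed round.** We show that the $\mathcal F_t$-measurable event

$$\mathcal E_t=\big\{\|\widehat\vartheta_{t-1}-\vartheta^\star\|_{V_{t-1}}\le\alpha_t\big\}$$

has $\Pr(\mathcal E_t^c)<\delta$. Let $\ell_t(\vartheta)=\sum_{s\le t}\sum_{a\in S_s}(r_{s,a}-\langle\vartheta,z_{s,a}\rangle)^2$. Completing the square gives

$$\lambda\|\vartheta\|_2^2+\ell_t(\vartheta)=\|\vartheta-\widehat\vartheta_t\|_{V_t}^2+J_t,\tag{7}$$

where $J_t\ge0$ is the minimum of the left side. If $\sigma=0$, then $\ell_t(\vartheta^\star)=0$ almost surely, and (7) proves the claim.

For $\sigma>0$, let $g_t$ be the density of $\mathcal N(\widehat\vartheta_t,\sigma^2V_t^{-1})$. By (7), $g_t$ is proportional to $g_0e^{-\ell_t/(2\sigma^2)}$, so

$$Z_t:=\frac{g_0(\vartheta^\star)}{g_t(\vartheta^\star)}=\int\exp\Big(\frac{\ell_t(\vartheta^\star)-\ell_t(\vartheta)}{2\sigma^2}\Big)\,g_0(\vartheta)\,d\vartheta.$$

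For fixed $\vartheta$, the exponent equals $\sum_{s,a}(u_{s,a}\varepsilon_{s,a}-\frac12\sigma^2u_{s,a}^2)$, where $u_{s,a}=\langle\vartheta-\vartheta^\star,z_{s,a}\rangle/\sigma^2$. Applying (4) round by round and then integrating over $\vartheta$ gives $\mathbb EZ_t\le1$. By Markov's inequality, $\Pr(Z_t>1/\delta)<\delta$. When $Z_t\le1/\delta$, the formula for the Gaussian density gives

$$\|\widehat\vartheta_t-\vartheta^\star\|_{V_t}^2=\sigma^2\log(D_tZ_t^2)+\lambda\|\vartheta^\star\|_2^2\le\alpha_{t+1}^2.$$

This holds for every $t\ge0$, which proves the claim.

**Step 2: regret in one round.** On $\mathcal E_t$, Cauchy–Schwarz gives $\mu_{t,a}\le U_{t,a}\le\mu_{t,a}+2\beta_{t,a}$ for every arm. Clipping preserves these inequalities because $\mu_{t,a}\in[0,1]$. By tier monotonicity,

$$\mu_{t,a}=\min_{a'\succeq a}\mu_{t,a'}\le\widetilde q_{t,a}\le U_{t,a}\le\mu_{t,a}+2\beta_{t,a}.$$

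Put $x_t=\sum_{a\in S_t}\|z_{t,a}\|^2_{V_{t-1}^{-1}}$, so that $\sum_{a\in S_t}\beta_{t,a}\le\alpha_t\sqrt{mx_t}$. Since $\mathrm{OPT}_t$ is monotone, (5) gives, on $\mathcal E_t$,

$$\gamma\,\mathrm{OPT}_t(\mu_t)\le\mathbb E[v(S_t;\widetilde q_t)\mid\mathcal F_t]\le\mathbb E\big[v(S_t;\mu_t)+2\alpha_t\sqrt{mx_t}\ \big|\ \mathcal F_t\big].\tag{8}$$

For exogenous requests, this also proves (6). Indeed, condition on the request sequence throughout. The left side of (8) is then a constant, the middle is at most $m$, and $\mathcal E_t$ has positive probability.

Using (8) on $\mathcal E_t$ and (6) on its complement, we obtain

$$R_\gamma(T)\le2\,\mathbb E\sum_{t=1}^T\alpha_t\sqrt{mx_t}+mT\delta.\tag{9}$$

**Step 3: summing over rounds.** For a positive semidefinite $d\times d$ matrix $A$,

$$1+\operatorname{tr}A\le\det(I+A)\le(1+\operatorname{tr}A/d)^d.$$

The left inequality follows by expanding the product over eigenvalues, and the right one is AM–GM. Apply the left one to $V_{t-1}^{-1/2}(V_t-V_{t-1})V_{t-1}^{-1/2}$, whose trace is $x_t$. Apply the right one to $V_T/\lambda-I$, whose trace is at most $\tau T$. This gives

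$$1+x_t\le D_t/D_{t-1},\qquad \log D_T\le H.$$

In particular, $D_t$ is nondecreasing and $\alpha_t\le\bar\alpha_T$. Since $V_{t-1}\succeq\lambda I$, we have $0\le x_t\le\tau$, and concavity of the logarithm gives $x_t\le\kappa\log(1+x_t)$. Telescoping from $D_0=1$ yields $\sum_tx_t\le\kappa H$. By Cauchy–Schwarz, $\sum_t\sqrt{mx_t}\le\sqrt{\kappa mTH}$. Substituting into (9) completes the proof. □

### B.4 WHY ADAPTIVE REQUESTS REQUIRE (6)

This example concerns the statement of Theorem 3 and is not used in its proof. Take $n$ providers, each with one tier and zero cost. Set

$$d=2,\quad\vartheta^\star=(\tfrac12,\tfrac14),\quad\lambda=S=B_t=1,\quad L=\sqrt2,\quad\sigma=\tfrac12,\quad T=2N+1,\quad\delta=1/T.$$

The requests are as follows, with every unspecified feature equal to zero.

- In the first $N$ rounds, provider 1 has feature $e_1$ and independent Bernoulli$(1/2)$ rewards.
- In the next $N$ rounds, provider 1 has feature $e_2$ and reward exactly $1/4$.
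- If the first $N$ rewards were all zero, then in the last round every provider has feature $e_1-e_2$ and reward $1/4$.

In the first $2N$ rounds, only provider 1 has a positive optimistic estimate, and TRIP buys from it. On the all-zero event, each arm's last-round prediction is $-N/(4(N+1))$, while its bonus is $O(\sqrt{\log N/N})$. Fix $N$, independently of $n$, so large that their sum is negative. Then $\widetilde q_T=0$ on every history, and TRIP buys nothing in round $T$.

Thus (5) holds with $\gamma=m=1$. However, $R_1(T)=2^{-N}n/4$, which exceeds any bound independent of $n$ once $n$ is large.
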